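# IDEAL PENALTY FUNCTIONS WHICH ARE EXACT AT POSITIVE TEMPERATURE NEAR A COMPACT CONSTRAINT MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact penalty function reproduces the minima of a constrained problem. We ask whether it can also reproduce the whole constrained Gibbs distribution, without the constraints ever being solved. For smooth data and $c$ independent equality constraints with compact feasible set, we show that it can, on any sufficiently thin tube about that set. Our penalty function is built from finitely many Gauss–Newton steps. A retraction which depends only on the constraints carries its Gibbs distribution exactly onto the constrained one, at every temperature. The function can be chosen to agree to second order with Christianson's ideal penalty function along the feasible set. We also find the price of exactness. Among formulae which depend differentiably on $q$ derivatives of the objective at a point and at its first $j$ Gauss–Newton iterates, an exact one of class $C^r$ exists for all such problems if and only if $q\,2^j\ge c+r+1$.

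**Key Words.** Constrained sampling, differentiable penalty function, Gauss–Newton map, Gibbs distribution, Poincaré inequality.

**1. Introduction and Notation.** We are concerned with the problem

$$\text{minimize } f(u)\ \text{ subject to } k(u)=0,\qquad u\in U\subset\mathbb R^d,\quad k(u)\in\mathbb R^c,\quad 1\le c<d .$$

Throughout, $U$ is open, $f$ and $k$ are smooth ($C^\infty$), the Jacobian $N$ of $k$ has full rank on $U$, and $\mathcal M=\{k=0\}$ is compact and nonempty. A prime on a matrix denotes its transpose. Put

$$g=\nabla f,\quad \hat N=N'(NN')^{-1},\quad P=\hat NN,\quad Q=I-P,$$

$$\lambda^*=\hat N'g,\quad n=\hat Nk,\quad m(u)=u-n(u).$$

Christianson (Ref. 1), developing the work of Fletcher (Ref. 2), introduced the penalty function

$$\phi(u)=f(m(u))-\lambda^*(u)\cdot k(m(u))+\tfrac12|n(u)|^2 .$$

He showed that $\nabla\phi=Qg$ on $\mathcal M$, and that at a constrained stationary point $\nabla^2\phi=QWQ+P$, where $W$ is the Hessian of the Lagrangian.

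The unit normal curvature has a consequence outside minimization. Let $\sigma$ be surface measure on $\mathcal M$, and for $T>0$ let $\mu_T$ be the probability measure proportional to $e^{-f/T}\sigma$. At a strict second order minimum, $\nabla^2\phi$ has the same determinant as the reduced Hessian. By Laplace's method, $e^{-\phi/T}du$ therefore gives competing minima of this kind the same relative weights as $\mu_T$ does, in the limit $T\to0$.

Can this agreement be made exact for $T>0$? We seek a function $\Phi_T$, given like $\phi$ by finitely many evaluations of the data and their derivatives, together with a retraction $\pi$ onto $\mathcal M$ which does not depend on $f$, such that

$$u\ \text{has density proportional to}\ e^{-\Phi_T/T}\quad\Longrightarrow\quad \pi(u)\ \text{has law}\ \mu_T .$$

The formula for $\Phi_T$ may not call on $\pi$, or on any other solution of $k=0$.

Section 2 constructs such a function on a thin tube about $\mathcal M$, and Section 3 shows that the construction uses no more derivatives of $f$ than are necessary. The device of moving the evaluation point to $m(u)$ turns out to be decisive. A $C^r$ formula which, like Fletcher's, reads $f$ only at $u$ needs $c+r+1$ derivatives of $f$. After $\lceil\log_2(c+r+1)\rceil$ applications of $m$, the gradient is enough.

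We write $O_\ell$ for a smooth function near $\mathcal M$ which is $O(|n|^\ell)$, so that its derivatives of order less than $\ell$ vanish on $\mathcal M$. Let $m_j$ be the $j$-th iterate of $m$, with $m_0(u)=u$. Taylor's theorem gives $k\circ m=O_2$, and hence

$$k\circ m_j=O_{2^j},\qquad m_i-m_j=O_{2^j}\quad(i\ge j). \tag{1}$$

Each $m_j$ fixes $\mathcal M$ pointwise, and $Dm_j=Q$ on $\mathcal M$ for $j\ge1$. For a vector field $E$ we write $Ev$ for the derivative of $v$ along $E$. The letter $K$ denotes constants which are independent of $T$ and of the tube radius $\delta$.

**2. Exactness at Positive Temperature.** Fix integers $q\ge1$ and $j\ge0$ with $\ell=q\,2^j\ge2$. Let $R=m_{j'}$, where $j'$ is the least integer with $2^{j'}\ge\ell$. Put $\Delta=R-m_j$ and

$$F=\sum_{i=0}^{q-1}\frac1{i!}\,D^if(m_j)[\Delta,\dots,\Delta]. \tag{2}$$

The case to keep in mind is $q=1$, when $R=m_j$ and $F=f\circ R$.

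Next normalize the constraints by setting

$$V=N'(NN')^{-1/2},\qquad z_0=(NN')^{-1/2}k,\qquad z=\kappa z_0 .$$

Here $\kappa$ is a smooth scalar function, depending only on $k$ and equal to 1 on $\mathcal M$. Except in Theorem 2.2 we may take $\kappa=1$. We have $V'V=I$, $VV'=P$ and $|z_0|=|n|$, and $Dz=V'$ on $\mathcal M$. Define

$$S=(Q\circ R)\,DR+(V\circ R)\,Dz,\qquad J=\det S,$$

$$E=S^{-1}(V\circ R)\,z,\qquad h=\frac{\operatorname{div}(JE)}{J}-c .$$

Since $S=I$ on $\mathcal M$, these are smooth near $\mathcal M$, with $J>0$ and $E=O_1$.

If $R$ were an exact retraction, then $J$ would be the Jacobian of $(R,z)$, the field $E$ would point along the fibres of $R$, and $h$ would vanish. The following lemma measures the departure from this situation. We write $B_\delta$ for the open ball of radius $\delta$ about the origin of $\mathbb R^c$.

**Lemma 2.1.**

(i) $Ez=z$, $ER=O_\ell$ and $h=O_\ell$.

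(ii) There is a smooth retraction $\pi$ of a neighbourhood of $\mathcal M$ onto $\mathcal M$, independent of $f$, with $E\pi=0$ and $\pi=R+O_\ell$. For all small $\delta$, the map $\Psi=(\pi,z)$ is a diffeomorphism from a neighbourhood $U_\delta$ of $\mathcal M$ onto $\mathcal M\times B_\delta$. Its derivative is an isometry at each point of $\mathcal M$.

(iii) $F=f\circ\pi+O_\ell$. Moreover $EF$ is a linear combination of the derivatives of $f$ of order at most $q$ at $m_j(u)$, with coefficients which are $O_\ell$.

(iv) There is an explicit choice of $\kappa$ for which $J=1+O_3$.

**Proof.** (i) Multiplying $SE=(V\circ R)z$ by $V'\circ R$ and by $Q\circ R$ gives $Ez=z$ and $(Q\circ R)\,ER=0$. Hence

$$ER=(P\circ R)\,ER=(\hat N\circ R)\,E(k\circ R).$$

This is $O_\ell$ by (1), because differentiation along a field which is $O_1$ preserves $O_\ell$.

Let $\omega$ be the $(d-c)$-form on $U$ given by $\omega(\xi_1,\dots,\xi_{d-c})=\det(V,\xi_1,\dots,\xi_{d-c})$, and let $dz=dz_1\wedge\dots\wedge dz_c$. At the point $R(u)$, complete $V$ to a rotation matrix $(V,Z)$. Then $(V,Z)'S$ has row blocks $Dz$ and $Z'DR$, so

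$$J\,du=dz\wedge R^*\omega .$$

The Lie derivative of $dz$ along $E$ is $c\,dz$. Also $\iota_ER^*\omega=0$, since $ER$ lies in the range of $V\circ R$. Cartan's formula now gives

$$hJ\,du=dz\wedge\iota_ER^*d\omega . \tag{3}$$

The right side is linear in $ER$ with smooth coefficients, so $h=O_\ell$.

(ii) For $u$ near $\mathcal M$ solve

$$\dot x=-\big(S^{-1}(V\circ R)\big)(x)\;z(u),\qquad x(0)=u,\qquad 0\le t\le1 .$$

The solution is constant when $u\in\mathcal M$, so it exists and is smooth in $u$ nearby. It satisfies $z(x(t))=(1-t)z(u)$. Thus $\pi(u)=x(1)$ is a smooth retraction onto $\mathcal M$.

For $t<1$ we have $\dot x=-E(x)/(1-t)$. So $\pi(u)$ is the limit of the trajectory of $-E$ through $u$, and $E\pi=0$. Furthermore

$$\pi(u)-R(u)=R(x(1))-R(x(0))=-\int_0^1\frac{(ER)(x(t))}{1-t}\,dt=O(|z(u)|^\ell).$$

On $\mathcal M$ we therefore have $D\Psi=(Q,V')$, which is an isometry. Since $\Psi$ is injective on the compact set $\mathcal M$, the inverse function theorem gives the remaining assertion.

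(iii) By (1) we have $\Delta=O_{2^j}$, so $F=f\circ R+O_\ell=f\circ\pi+O_\ell$. When (2) is differentiated the terms in $Em_j$ telescope, leaving

$$EF=\sum_{i=1}^{q-1}\frac{D^if(m_j)[\Delta,\dots,\Delta,ER]}{(i-1)!}+\frac{D^qf(m_j)[\Delta,\dots,\Delta,Em_j]}{(q-1)!}.$$

Here $ER=O_\ell$ and $Em_j=ER-E\Delta=O_{2^j}$, so every coefficient is $O_\ell$.

(iv) Let $J_0,E_0$ correspond to $\kappa=1$. The matrix with row blocks $\kappa Dz_0$ and $Z'DR$ has determinant $\kappa^cJ_0$, and sends $E_0/\kappa$ to $(z_0,0)$. Since $Dz=\kappa Dz_0+z_0D\kappa$, the formula for the determinant of a rank one update gives

$$J=\kappa^cJ_0\Big(1+\frac{E_0\kappa}{\kappa}\Big)=J_0\Big(1+\frac{E_0}{c}\Big)\kappa^c .$$

Define $\kappa$ by

$$\kappa^c=\zeta(E_0)\,\frac1{J_0},\qquad \zeta(t)=1-\frac t{c+1}+\frac{t(t-1)}{(c+1)(c+2)} .$$

Then $\kappa=1$ on $\mathcal M$. The cubic $(1+t/c)\zeta(t)-1$ vanishes at $t=0,1,2$. In the coordinates $(x,y)$ supplied by (ii) for $\kappa=1$, the field $E_0$ is $y\cdot\partial_y$. Hence $E_0(E_0-1)(E_0-2)$ maps every smooth function to $O_3$, and $J=1+O_3$. **QED.**

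We can now define the penalty function. Fix a smooth nonincreasing function $\chi$ on $[0,\infty)$ which equals 1 on $[0,\frac12]$, is positive and log-concave on $[0,1)$, and vanishes on $[1,\infty)$. For $0<s<\delta$ put

$$\gamma(s)=\chi(s/\delta)\,e^{-s^2/2T},\qquad \theta(s)=s^{-c}\int_s^\delta\gamma(t)\,t^{c-1}dt,\qquad \tau(s)=\frac{\theta(s)}{\gamma(s)},$$

and let $C_T=\int_{B_\delta}\gamma(|y|)\,dy$. None of these involves $f$ or $k$. With $s=|z(u)|$, define

$$\eta=\tau(s)\Big(\frac{EF}{T}-h\Big),\qquad \Phi_T=F+\tfrac12s^2-T\log\big(\chi(s/\delta)\,J\,(1+\eta)\big), \tag{4}$$

where $\eta=0$ on $\mathcal M$. The factor $1+\eta$ is chosen to make $e^{-\Phi_T/T}$ a divergence.

**Theorem 2.1.** Let $r\ge0$ be an integer, and suppose that $\ell\ge c+r+1$ and $\ell\ge3$. There is $\delta_0>0$ such that the following hold for all $\delta\le\delta_0$ and all $T>0$.

(a) $\Phi_T$ is well defined and of class $C^r$ on $U_\delta$, and tends to $+\infty$ at the boundary.

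(b) The image under $\pi$ of the measure $e^{-\Phi_T/T}du$ on $U_\delta$ is exactly $C_T\,e^{-f/T}\sigma$.

(c) For every $v$ of class $C^1$ on the closure of $U_\delta$,

$$\int_{U_\delta}\Big(v-\frac{\tau\,Ev}{1+\eta}\Big)e^{-\Phi_T/T}du=C_T\int_{\mathcal M}v\,e^{-f/T}d\sigma . \tag{5}$$

In the one remaining case of $\ell\ge c+r+1$, namely $\ell=2$, $c=1$, $r=0$, the same holds with $\delta_0$ depending on $T$.

**Proof.** Since $\chi$ is nonincreasing, and $s^{\ell-c}t^{c-1}\le\delta^{\ell-2}t$ for $s\le t\le\delta$, we have

$$s^\ell\tau(s)\le\delta^{\ell-2}\int_s^\delta t\,e^{-(t^2-s^2)/2T}dt\le\delta^{\ell-2}\min(T,\delta^2). \tag{6}$$

By Lemma 2.1 both $EF$ and $h$ are $O_\ell$. Thus

$$|\eta|\le K(1+1/T)\,\delta^{\ell-2}\min(T,\delta^2)\le K\delta^{\ell-2}(1+\delta^2). \tag{7}$$

So $|\eta|\le\frac12$ for small $\delta$. If $\ell\ge3$ this holds uniformly in $T$. If $\ell=2$ it follows for each fixed $T$ from the first inequality. Hence $\Phi_T$ is well defined, and the factor $\chi$ makes it tend to $+\infty$ at the boundary.

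It is smooth off $\mathcal M$. Near $\mathcal M$ write

$$\theta(s)=s^{-c}\int_0^\delta\gamma(t)t^{c-1}dt-\int_0^1\gamma(st)t^{c-1}dt .$$

As $\gamma(|y|)$ is a smooth positive function of $y\in B_\delta$, this shows that $\eta=s^{-c}O_\ell+O_\ell$. The derivatives of $\eta$ of order $i\le r$ are therefore $O(s^{r+1-i})$. It follows that $\eta$ is $C^r$, and that all these derivatives vanish on $\mathcal M$. This proves (a).

Put $w=Je^{-F/T}$ and $X=\theta(s)\,wE$. We have

$$Es=s,\qquad s\theta'+c\theta=-\gamma,\qquad \operatorname{div}(wE)=w\,(c+h-EF/T).$$

Consequently, off $\mathcal M$,

$$-\operatorname{div}X=w\big(\gamma+\theta\,(EF/T-h)\big)=\gamma w(1+\eta)=e^{-\Phi_T/T}.$$

The integrand on the left of (5) is thus $-\operatorname{div}(vX)$. It is integrable, because $|X|=O(s^{1-c})$.

In the coordinates $(x,y)=\Psi(u)$ we have $E=y\cdot\partial_y$ and $du=\tilde J\,d\sigma(x)\,dy$, where $\tilde J$ is smooth and $\tilde J(x,0)=1$. The field $X$ vanishes at $s=\delta$. By the divergence theorem, the integral over $\epsilon<s<\delta$ equals

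$$\epsilon^c\theta(\epsilon)\int_{\mathcal M}\int_{|\xi|=1}(vw\tilde J)(x,\epsilon\xi)\,d\xi\,d\sigma(x).$$

Since $w=e^{-f/T}$ on $\mathcal M$, letting $\epsilon\to0$ proves (c).

Finally take $v=a\circ\pi$, with $a$ any smooth function on $\mathcal M$. Then $Ev=0$, and (5) becomes (b). **QED.**

The next theorem shows that we need not give up the properties of $\phi$ to obtain this.

**Theorem 2.2.** Suppose that $\ell\ge c+3$, choose $\kappa$ as in Lemma 2.1(iv), and fix $T_0>0$. For all sufficiently small $\delta$ and all $T\le T_0$:

(a) $\Phi_T-\phi$ vanishes on $\mathcal M$, together with its first and second derivatives.

(b) The stationary points, the strict second order minima and the global minima of $\Phi_T$ on $U_\delta$ are exactly those of $f$ on $\mathcal M$.

**Proof.** Since $\ell\ge4$, it follows from (1) that

$$F=f\circ m_2+O_4=f(m)-\lambda^*(m)\cdot k(m)+O_4=f(m)-\lambda^*(u)\cdot k(m)+O_3 .$$

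Also $s^2=|n|^2+O_3$ and $\log J=O_3$, while $\chi=1$ near $\mathcal M$. The preceding proof, with $r=2$, shows that $\eta$ and its first two derivatives vanish on $\mathcal M$. This gives (a).

Put $Y=EF/T-h$ and $\beta=-s\gamma'/\gamma$, so that $\beta\ge s^2/T$. From $s\tau'=-1-c\tau+\beta\tau$ we obtain

$$E\Phi_T=EF-T\,E\log J+T\,\frac{\beta+Y+\tau\,(cY-EY)}{1+\eta}.$$

The term containing $\beta$ is at least $\frac23s^2$. For $T\le T_0$, both $TY$ and $T\,EY$ are $O(s^\ell)$, and $T\,E\log J=O(s^3)$. Moreover

$$s^{\ell-2}\tau(s)\le s^{\ell-2-c}\int_s^\delta t^{c-1}dt\le\delta^{\ell-2}.$$

All the other terms are therefore $O(\delta s^2)$, and $E\Phi_T\ge\frac12s^2$ for small $\delta$.

So every stationary point of $\Phi_T$ lies on $\mathcal M$. There (a) applies, together with the formulae for $\nabla\phi$ and $\nabla^2\phi$ quoted in Section 1. Finally, $\Phi_T$ attains its minimum at a stationary point, and $\Phi_T=f$ on $\mathcal M$. **QED.**

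For sampling, conditioning is measured by the Poincaré constant. For a probability measure $\nu$, this is the least $C(\nu)\le\infty$ such that $\operatorname{Var}_\nu v\le C(\nu)\int|\nabla v|^2d\nu$ for all $v$ which are smooth up to the boundary. Its reciprocal is the spectral gap of the associated diffusion. Let $\nu_T$ be the probability measure on $U_\delta$ proportional to $e^{-\Phi_T/T}du$.

**Theorem 2.3.** Suppose that $\ell\ge\max(3,c+1)$, and fix $T_0>0$. For all sufficiently small $\delta$ and all $T\le T_0$,

$$(1-K\delta)\,C(\mu_T)\le C(\nu_T)\le(1+K\delta)\max\{C(\mu_T),\,T\}.$$

**Proof.** We use two standard facts. A density $e^{-H}$ on a convex set, with $\nabla^2H\ge\alpha I$ and $\alpha>0$, has Poincaré constant at most $1/\alpha$ (Ref. 3). Multiplying a density by a positive function $B$ increases its constant by a factor of at most $\sup B/\inf B$ (Ref. 4). We combine these by a two-scale argument of the kind used in Ref. 5.

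The map $\Psi$ distorts lengths by a factor $1+O(\delta)$, so we may work on $\mathcal M\times B_\delta$ with the product metric. By Theorem 2.1(b) the law of $x$ is $\mu_T$. Testing with functions of $x$ alone gives the lower bound.

The conditional density of $y$ given $x$ is proportional to

$$p=\chi(|y|/\delta)\,e^{-H/T}B,\qquad H=\tfrac12|y|^2+F-f(x),\qquad B=J\tilde J(1+\eta).$$

Since $F-f(x)=O_3$, we have $\nabla_y^2H\ge(1-O(\delta))I$ and $\nabla_y\nabla_xH=O(\delta^2)$. Differentiation in $x$ preserves $O_\ell$ and does not act on $\tau$, so (7) also bounds $\nabla_x\eta$. Hence $B=1+O(\delta)$ and $\nabla_xB=O(\delta)$. By the two facts above, each conditional law has Poincaré constant at most $(1+O(\delta))T$.

Given $v$, let $\bar v(x)=\mathbb E[v\mid x]$. Then

$$\nabla\bar v=\mathbb E[\nabla_xv\mid x]+\operatorname{Cov}(v,\nabla_x\log p\mid x).$$

Applying the conditional Poincaré inequality to $\nabla_xH/T$ shows that $\nabla_x\log p$ has conditional variance $O(\delta^4/T+\delta^2)$. Applying it also to $v$, and using $T\le T_0$, bounds the squared norm of the covariance by $O(\delta^2)\,\mathbb E[|\nabla_yv|^2\mid x]$. With norms taken in $L^2(\nu_T)$, we conclude that

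$$\operatorname{Var}v=\mathbb E\operatorname{Var}(v\mid x)+\operatorname{Var}\bar v\le(1+O(\delta))\,T\,\|\nabla_yv\|^2+C(\mu_T)\big(\|\nabla_xv\|+O(\delta)\|\nabla_yv\|\big)^2 .$$

This gives the upper bound. **QED.**

The quantity $\max\{C(\mu_T),T\}$ is the constant of the product of $\mu_T$ with a Gaussian of variance $T$. This is what unit normal curvature would lead one to hope for.

**3. The Price of Exactness.** We now show that the condition $q\,2^j\ge c+r+1$ cannot be weakened. Take $T=1$, and fix $k$ and a smooth objective $f_0$.

For an objective $f$, let $\xi_f(u)$ list the partial derivatives of $f$ of orders $0,\dots,q$ at the points $m_0(u),\dots,m_j(u)$. A *formula of type* $(q,j)$ on a neighbourhood $\Omega$ of $\mathcal M$ is a rule

$$\Phi[f](u)=G(u,\xi_f(u)),\qquad u\in\Omega .$$

The function $G$ may depend on $k$ and $f_0$ in any way whatever. The formula is *of class* $C^r$ if $G$ and $\partial_\xi G$ are $C^r$ on a neighbourhood of $\{(u,\xi_{f_0}(u)):u\in\mathcal M\}$.

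The formula is *exact near* $f_0$ if there is a continuous retraction $\pi:\Omega\to\mathcal M$ with the following property. For each smooth compactly supported $v$ and all sufficiently small $|t|$, the image of $e^{-\Phi[f_0+tv]}du$ under $\pi$ is a finite positive multiple of $e^{-f_0-tv}\sigma$.

Our hard example is a product of spheres. Split $u$ into $c$ nonempty blocks $u^1,\dots,u^c$, and on the set where no block vanishes put

$$k_l(u)=\tfrac12\big(|u^l|^2-1\big),\qquad l=1,\dots,c. \tag{8}$$

**Theorem 3.1.** Let $q,j,r\ge0$ be integers.

(a) If $q\,2^j\ge c+r+1$, then for every $k$ and $f_0$ as in Section 1 there is a formula of type $(q,j)$ and class $C^r$ which is exact near $f_0$.

(b) If $q\,2^j\le c+r$, then for the constraints (8) there is no such formula, whatever $f_0$ may be. If in addition $j=0$, there is no such formula for any $k$ and $f_0$.

**Proof.** (a) Use (4), with $\delta$ so small that $|\eta|\le\frac12$ for $f_0$. By Lemma 2.1(iii) and the proof of Theorem 2.1(a), both $F$ and $\eta$ are affine in $\xi$ with $C^r$ coefficients. So the formula has the required type and class. For $f_0+tv$ with $|t|$ small we still have $|\eta|<1$, which is all that the proof of Theorem 2.1(b) requires.

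(b) For the constraints (8), the map $m$ preserves the direction of each block, and changes its length from $\varrho$ to $\frac12(\varrho+1/\varrho)$. Take as coordinates the directions $x\in\mathcal M$ and the numbers $y_l=(|u^l|-1)/(|u^l|+1)$. Then

$$m_i(x,y)=(x,y^{2^i}), \tag{9}$$

with powers taken componentwise. For $j=0$ and general $k$, use the coordinates of Lemma 2.1(ii). Only the trivial case $i=0$ of (9) is then needed.

Suppose that an exact formula exists. Choose a smooth $a\ge0$ on $\mathcal M$, not identically zero, whose support lies in a coordinate patch and is not all of $\mathcal M$. For $b\in C_c^\infty(\mathbb R)$ and small $\epsilon>0$ put

$$b_\epsilon(y)=\prod_{l=1}^cb(y_l/\epsilon),\qquad v(x,y)=a(x)\,b_\epsilon(y).$$

By (9), $\xi_v$ vanishes outside a compact set of the form

$$Z_\epsilon=\{x\in\operatorname{supp}a,\ \ |y|\le K\epsilon^{1/2^j}\}.$$

As $\pi$ is a continuous retraction, for small $\epsilon$ some nonempty open subset of $\mathcal M$ misses both $\pi(Z_\epsilon)$ and $\operatorname{supp}a$. On this subset neither the image measure nor $e^{-f_0-tv}\sigma$ depends on $t$. Their ratio $C$ is therefore the same as for $f_0$. Comparing total masses gives

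$$\int_{Z_\epsilon}\big(e^{-\Phi[f_0+tv]}-e^{-\Phi[f_0]}\big)\,du=C\int_{\mathcal M}\big(e^{-f_0-tv}-e^{-f_0}\big)\,d\sigma .$$

Differentiate at $t=0$ and express $\xi_v$ in the coordinates $(x,y)$. Then integrate over $x$, and divide by $C\int a\,e^{-f_0}d\sigma$. The result is

$$\sum_{i=0}^j\ \sum_{|\alpha|\le q}\ \int A_{i\alpha}(y)\,(\partial^\alpha b_\epsilon)(y^{2^i})\,dy=b(0)^c, \tag{10}$$

where the functions $A_{i\alpha}$ are $C^r$ near 0 and depend on neither $b$ nor $\epsilon$.

To choose $b$, consider the finitely many linear functionals

$$\Lambda(b)=\int_{\mathbb R}y^p\,b^{(e)}(y^{D})\,dy,\qquad 0\le p\le r,\quad 0\le e\le q,\quad D\in\{1,2,4,\dots,2^j\}.$$

Replacing $b$ by $b(\cdot/\epsilon)$ multiplies $\Lambda(b)$ by $\epsilon^{(p+1)/D-e}$. If this exponent is zero, then $\Lambda$ vanishes identically. For $D=1$ this follows by integration by parts, since $e=p+1$. For even $D$ it follows because $p=eD-1$ is odd, so that the integrand is odd.

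Thus each nonzero $\Lambda$ is an eigenvector of dilation by 2, with eigenvalue different from 1. The functional $b\mapsto b(0)$ is an eigenvector with eigenvalue 1, so it does not lie in their span. Hence there is a $b$ with $b(0)=1$ which is annihilated by every $\Lambda$.

With this $b$, write each $A_{i\alpha}$ as its Taylor polynomial of degree $r$ plus a remainder which is $o(|y|^r)$. The contribution of each monomial to (10) factors into one-dimensional integrals of the form $\Lambda$, and so vanishes. The remainder is integrated over $|y|\le K\epsilon^{1/2^i}$, against a function of size $O(\epsilon^{-q})$. It contributes

$$o\big(\epsilon^{(c+r)/2^i-q}\big),$$

which tends to zero because $q\,2^i\le c+r$. So the left side of (10) tends to 0, while the right side equals 1. This is a contradiction. **QED.**

A quadratic penalty has type $(0,0)$, and Fletcher's function has type $(1,0)$. Neither is exact near any $f_0$ for any constraints, whatever the parameter and whatever smooth determinant factor depending on $k$ is attached. The function $\phi$ has type $(1,1)$, and is not exact near any $f_0$ even for a single sphere. For the constraints (8), no formula of finite type is both exact and $C^\infty$.

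**4. Other Penalty Formalisms.** Recent work on Fletcher's function (Refs. 6, 7) concerns stationary points and minima. So does the constraint dissolving method of Xiao, Liu and Toh (Ref. 8), which composes $f$ with an approximate retraction and studies the iterates of that map. For those purposes a fixed number of derivatives serves in every codimension. Theorem 3.1 shows that this fails for the Gibbs distribution, unless the number of Gauss–Newton steps grows with $c$.

In sampling, the usual penalty is a stiff quadratic one, with Fixman's determinant correction where appropriate (Refs. 9–11). It recovers the constrained law in the limit of infinite stiffness. The exact samplers of Refs. 12 and 13 solve the nonlinear constraints at each step. Kublik and Tsai (Ref. 14) write surface integrals exactly as integrals over a tube, given the closest point map; their Jacobian plays the part of our $J$. Landing dynamics (Ref. 15) avoids projection and has the correct equilibrium in continuous time, but that equilibrium is supported on $\mathcal M$ and has no ambient density.

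The integration by parts behind (5) is classical. It is the relation between a Thom form and an angular form (Ref. 16), and it underlies the representations of densities and conditional expectations in Malliavin calculus (Refs. 17, 18). The weights in those representations are in general signed, and the kernel of Ref. 18, which needs only one integration by parts, is unbounded for $c\ge2$. The construction of a tubular neighbourhood from a field such as $E$ is also known (Ref. 19).

The new step here is to adapt both the field and the objective to the approximate retraction $R$. This makes the weight positive and $C^r$, with positivity uniform in $T$, so that its logarithm is a penalty function. We know of no earlier penalty function for general constraints with the property in Theorem 2.1(b) that avoids an exact projection, and of no earlier form of the threshold in Theorem 3.1.

**5. Automatic Differentiation.** Take $q=1$, $\kappa=1$ and $j=\lceil\log_2\max(3,c+r+1)\rceil$. One evaluation of $\Phi_T$ then uses $j$ Gauss–Newton steps, the Jacobian of their composition, and a factorization of $S$. The objective enters through one value and one directional derivative, both at $R(u)$. By (3), only first and second derivatives of $k$ occur. With the $\kappa$ of Lemma 2.1(iv), derivatives of $k$ up to order five occur, whatever the codimension. All of these quantities can be obtained by automatic differentiation.

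The retraction $\pi$ is defined by a differential equation, and need not be the nearest point map. It is required only if points lying exactly on $\mathcal M$ are wanted. For expectations it can be dispensed with. Given a smooth function $a$ on $U$, put

$$\hat a=a\circ R-\frac{\tau\,E(a\circ R)}{1+\eta}.$$

Then (5) gives

$$\int\hat a\,d\nu_T=\int a\,d\mu_T,$$

and (6) gives $|\hat a-a\circ R|\le K\delta^{\ell-2}\min(T,\delta^2)$. Thus $\hat a$ is a bounded unbiased estimator under $\nu_T$. An ordinary Metropolis chain in $\mathbb R^d$ with potential $\Phi_T/T$ leaves $\nu_T$ invariant, and neither the chain nor the estimator solves a nonlinear equation. These statements assume exact arithmetic, and we have made no numerical comparison with projection methods.

**6. Conclusion.** For smooth problems with independent constraints and a compact feasible manifold, the ideal penalty function can be corrected so that it reproduces the constrained Gibbs distribution exactly. The correction leaves its first two derivatives on the manifold unchanged. On a sufficiently thin tube and at bounded temperatures, the corrected function has no infeasible stationary points. Its Poincaré constant is at most $1+O(\delta)$ times that of the constrained law combined with an independent normal Gaussian.

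Each Gauss–Newton step halves the number of derivatives of the objective that are needed, and this rate is sharp for formulae which read the objective along the Gauss–Newton iterates. The lower bound does not cover other choices of evaluation point. The construction, like that of Ref. 1, is local: the admissible tube radius depends on the problem and is not supplied by the formula.
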